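# Near-Optimal Compressed Decentralized Optimization on Time-Varying Directed Networks with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yau and Wai proved that DoCoM attains the rate $\mathcal O((nT)^{-2/3})$ for mean-squared smooth non-convex problems, with any $\delta$-contractive compressor, on a fixed undirected network. They left time-varying and asynchronous communication open. We obtain this rate on directed networks that may change in every round, be disconnected in every round, and delay messages. The mixing matrices must be doubly stochastic and independent of the algorithm's randomness, with spectral gap $\rho$ on average over windows of $B$ rounds. Delays must be below $B$, and the agents share a clock and a random seed. With one sample and one compressed broadcast per round, every agent reaches
$$\mathbb E\|\nabla f\|^2=\mathcal O\Big(\big(\tfrac{L\Delta\sigma}{nT}\big)^{2/3}+\tfrac{\sigma^2}{nT}\Big)+\widetilde{\mathcal O}\Big(\tfrac{L\Delta(B+1/\delta)}{\rho T}\Big).$$
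On a directed network with $\rho=1/(2n)$, in large dimension, we prove a lower bound for all randomized algorithms that matches this up to the logarithms in the last term.

## 1 Introduction

Compression reduces the bandwidth of decentralized learning, and variance reduction reduces its sampling cost. DoCoM [Yau and Wai, 2023] and MoTEF-VR [Islamov et al., 2024] combine the two. Both transmit compressed corrections to a copy of the sender's state that its neighbours maintain. A neighbour that misses a correction has the wrong copy, so this design depends on a fixed graph. This leads to the question:

> *Is the optimal sample complexity attainable with an arbitrary contractive compressor when links change and messages are late, and at what cost in rounds?*

We answer it for the networks in Assumption 3 below.

- We design the *Periodic-feature Compressed Momentum* (PeCoM) algorithm. Its averaging routine converges geometrically, with high probability, and keeps no copies of neighbours' states.
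- We prove the centralized rate at every agent, up to a transient term $\widetilde{\mathcal O}(L\Delta(B+1/\delta)/(\rho T))$. Even on a fixed graph, its polynomial dependence on $\rho$ is better than that of DoCoM and MoTEF-VR.
- We show that the factor $(B+1/\delta)/\rho$ is necessary in the worst case over these networks.

**Table 1.** Rounds needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$, suppressing constants and $L\Delta$. Here $\overline G_0$ is DoCoM's mean squared initial gradient estimate.

| Algorithm | Network | Rounds |
|---|---|---|
| DoCoM | fixed, undirected | $\frac{\sigma^3}{n\epsilon^3}+\frac{n\overline G_0}{\delta^2\rho^4\epsilon^2}+\frac{n^{1.25}\sigma^{1.5}}{\delta^{2.25}\rho^{4.5}\epsilon^{1.5}}$ |
| MoTEF-VR | fixed, undirected | $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^{2/3}}{n^{2/3}\delta^{1/3}\rho^{2/3}\epsilon^{8/3}}+\frac1{\delta\rho^3\epsilon^2}$ |
| **PeCoM** | time-varying, directed, delayed | $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\widetilde{\mathcal O}\big(\frac{B+1/\delta}{\rho\epsilon^2}\big)$ |
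| **Lower bound** | directed, delayed, $\rho=\frac1{2n}$ | $\frac{\sigma}{n\epsilon^3}+\frac{\sigma^2}{n\epsilon^2}+\frac{B+1/\delta}{\rho\epsilon^2}$ |

**Related Works.** The closest result on changing networks is FSPDA-STORM [Yau et al., 2024], which has rate $\mathcal O(T^{-2/3})$ on random graphs with random sparsification. Liu et al. [2025] allow contractive compressors on random graphs, with rate $\mathcal O(T^{-1/2})$. Huang and Yuan [2022] give near-optimal bounds for time-varying graphs without compression or variance reduction. On fixed undirected graphs, Yang et al. [2026] average in $\widetilde{\mathcal O}(1/(\delta\sqrt\rho))$ rounds. That routine is faster than ours there, but relies on copies of neighbours' states.

Several of our ingredients are known:

- the mean-preserving quantized update [Frasca et al., 2009];
- shrinking quantization ranges [Carli et al., 2010];
- removal of bias by random rotation [Vargaftik et al., 2021];
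- transmission modulo a period, decoded against the receiver's own state [Lu and De Sa, 2020; Davies et al., 2021];
- frames satisfying an uncertainty principle [Lyubarskii and Vershynin, 2010];
- the momentum estimator [Cutkosky and Orabona, 2019; Tran-Dinh et al., 2021].

Our analysis adds two steps. First, compression noise accumulated on a changing directed network has a bound independent of $\rho$ (Lemma 2). Second, averaging to constant accuracy can be amplified to any accuracy without a common reference point (Lemma 4).

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\bar y=n^{-1}\sum_i y_i$, and $\mathbf J=n^{-1}\mathbf 1\mathbf 1^\top$. The map $\operatorname{clip}_r$ projects onto the centred ball of radius $r$. The operations $\sin,\cos,\odot$ act coordinatewise. The symbols $c,C,\mathcal O$ involve only universal constants.

## 2 Problem Setup & Background

A group of $n\ge2$ agents minimizes $f=n^{-1}\sum_i f_i$ over $\mathbb R^d$, starting from a common $x^0$. Fix bounds
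$$\Delta\ge f(x^0)-\inf f,\qquad G^2\ge \frac1n\sum_i\|\nabla f_i(x^0)\|^2,\qquad \Delta>0.$$

**Assumption 1.** Agent $i$ draws independent samples $\xi$. Its estimator $\nabla f_i(x;\xi)$, which need not be a gradient field, has mean $\nabla f_i(x)$ and variance at most $\sigma^2$. For some $L>0$,
$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2\quad\text{for all }x,y.$$

**Assumption 2.** The compressor satisfies $\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$, with $\delta\in(0,1]$. Each call uses fresh randomness, if any.

Assumption 1 makes every $f_i$ $L$-smooth. No similarity between the $f_i$ is required.

**Rounds.** The agents share a clock and a source of randomness. They know $\mathcal Q$ and the problem constants. In round $t$, agent $j$ may evaluate one fresh sample at two points chosen beforehand. It then broadcasts $\mathcal Q(u)$ for a vector $u$ of its choice. Silence means $u=0$.

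A matrix $\mathbf W^t$ describes the links. If $W^t_{ij}>0$, agent $i$ receives the broadcast by the end of round $t+B-1$, labelled with $j$, $t$ and $W^t_{ij}$. The sender knows its own message and $W^t_{jj}$. Split time into consecutive windows of $B$ rounds, and let $\overline{\mathbf W}_m$ be the average of $\mathbf W^t$ over window $m$.

**Assumption 3.** Every $\mathbf W^t$ is nonnegative and doubly stochastic. The matrices and delays may be random, but are independent of the samples and of the compressor's and agents' randomness. For some $\rho\in(0,1]$, every $m$ and every $z\perp\mathbf 1$,
$$\mathbb E\big[z^\top(\mathbf I-\overline{\mathbf W}_m)z\ \big|\ \mathbf W^1,\dots,\mathbf W^{(m-1)B}\big]\ge\rho\|z\|^2. \tag{1}$$

DoCoM's network satisfies this with $B=1$ and the same $\rho$. Independent identically distributed matrices with connected mean, such as randomized pairwise gossip, also satisfy it with $B=1$ when there are no delays. Larger $B$ allows deterministic schedules that are disconnected in each round.

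**Compressed gossip.** DoCoM uses the mechanism of Koloskova et al. [2019], in which every neighbour of $j$ updates $\widehat x_j\leftarrow\widehat x_j+\mathcal Q(x_j-\widehat x_j)$. Under Assumption 3 a receiver may have missed most of these increments. Compressing $x_j$ itself avoids that difficulty, but gives an error proportional to $\|x_j\|$, even at consensus. We need messages that can be decoded without history and whose error scales with the *disagreement*.

## 3 Proposed PeCoM Algorithm

**Encoding.** Let $\widetilde{\mathcal Q}(u)=\mathcal Q(u)\,\mathbb 1\{\|\mathcal Q(u)\|\le2\}$. Define the compressor constant
$$\kappa=\mathbb E\langle\widetilde{\mathcal Q}(\theta),\theta\rangle,\qquad \theta\text{ uniform on the unit sphere}.$$
To encode $z$, an agent draws $u\in\{\pm z/\|z\|\}$ with mean $\operatorname{clip}_1(z)$. If $z=0$, it uses a fixed unit vector with a fair sign. It broadcasts $\mathcal Q(\mathbf Ou)$, where $\mathbf O$ is a shared Haar orthogonal matrix, independent for each sender and round. The sender and all receivers decode
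$$m=\mathbf O^\top\widetilde{\mathcal Q}(\mathbf Ou).$$

**Coarse averaging.** The routine $\mathsf{Coarse}_r(y_1,\dots,y_n)$ sets $z_i^0=y_i/(2r)$ and performs $S$ steps of two windows each. In every round of the first window $\mathcal T_s$ of step $s$, agent $j$ encodes $z_j^s$ afresh, producing $m_j^t$. The second window is silent, so that all messages arrive. Then
$$z_i^{s+1}=z_i^s+\alpha\sum_{t\in\mathcal T_s}\Big(\sum_jW_{ij}^tm_j^t-m_i^t\Big). \tag{2}$$
Agent $i$ returns $2rz_i^S$.

**Halving the disagreement.** Lemma 3 provides a universal integer $q$ and a matrix $\mathbf U\in\mathbb R^{qd\times d}$ with
$$\mathbf U^\top\mathbf U=\mathbf I,\qquad \|\mathbf U_I\|\le\tfrac1{64}\quad\text{for each submatrix }\mathbf U_I\text{ of }d\text{ rows}. \tag{3}$$
The routine $\mathsf{Halve}_r(y_1,\dots,y_n)$ sets $h=8r/\sqrt d$ and $a_i=\mathbf Uy_i/h$, and proceeds as follows.

1. Split $(h\cos a_i,h\sin a_i)$ into $2q$ blocks of length $d$. Apply $\mathsf{Coarse}_{8r}$ to each block, and call the result $(\widehat c_i,\widehat s_i)$.
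2. Compute $p_i=y_i+\mathbf U^\top(\widehat s_i\odot\cos a_i-\widehat c_i\odot\sin a_i)$.
3. Return $y_i^+=p_i+\mathsf{Coarse}_{2r}(y_1-p_1,\dots,y_n-p_n)_i$.

The features in step 1 have norm $\mathcal O(r)$, however large $y_i$ is. Step 3 restores the exact mean.

**Parameters.** For a budget of $T$ rounds, set
$$\Gamma=\sqrt{2L\Delta},\qquad R^2=20nT^7(G^2+\sigma^2+\Gamma^2),\qquad H=\lceil\log_2(2RT^2/\Gamma)\rceil,$$
$$\nu=\frac1{200\sqrt{2q}},\qquad \lambda=\ln\frac{6n^2T^5}{\nu^2},\qquad \alpha=\min\Big\{\frac{\nu^2}{40\lambda},\frac1{2\kappa B}\Big\},\qquad \gamma=\alpha\kappa B,$$
$$S=\lceil\lambda/(\gamma\rho)\rceil,\qquad \tau=2BS(2q+1)H,\qquad K=\lfloor T/(3\tau)\rfloor.$$
If $K<2$, every agent outputs $x^0$. Otherwise let $N=nK\tau$, and let $M$ be the point of $[1,K]$ nearest to $M_*=(L\Delta\sqrt N/\sigma^2)^{2/3}$. Take $M=K$ if $\sigma=0$. Finally,
$$\beta=M/K,\qquad \eta=\min\{1,\sqrt{\beta n\tau}\}/(8L).$$

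> **Algorithm 1 (PeCoM, at agent $i$).** Set $x_i^0=x^0$. Let $v_i^0$ be the average of $K\tau$ stochastic gradients at $x^0$. For $k=0,\dots,K-1$:
>
> 1. Starting from $(v_j^k)_j$, apply $\mathsf{Halve}$ $H$ times, with radii $2R,R,R/2,\dots$. Call the result $w_i^k$.
> 2. Set $g_i^k=\operatorname{clip}_{2\Gamma}(w_i^k)$ and $x_i^{k+1}=x_i^k-\eta g_i^k$.
> 3. With $\tau$ fresh samples, set
> $$v_i^{k+1}=\frac1\tau\sum_{l=1}^\tau\Big[\nabla f_i(x_i^{k+1};\xi_l)+(1-\beta)\big(v_i^k-\nabla f_i(x_i^k;\xi_l)\big)\Big].$$
>
> Draw $\mathsf k$ uniformly from $\{0,\dots,K-1\}$. Output $\widehat x_i=x_i^{\mathsf k}$ if $\|g_i^{\mathsf k}\|\le\Gamma$, and $\widehat x_i=x^0$ otherwise.

The algorithm uses $3K\tau\le T$ rounds, including initialization. Apart from the shared matrices, an agent keeps $\mathcal O(d)$ numbers between rounds.

### 3.1 Main Results

Write $\ell=\ln\big(2nT(1+(G^2+\sigma^2)/(L\Delta))\big)$.

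> **Theorem 1.** Under Assumptions 1–3, for every $T\ge1$ and every agent $i$, PeCoM satisfies
> $$\mathbb E\|\nabla f(\widehat x_i)\|^2\le C\left[\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{L\Delta\,\ell^2(B+\ell/\delta)}{\rho T}\right].$$

> **Theorem 2.** Let $n$ be a multiple of $3$ and $\rho=1/(2n)$. Fix integers $B,T\ge1$, as well as $\delta\in(0,1]$, $L,\Delta>0$ and $\sigma\ge0$. There are a dimension, a compressor and a fixed directed network satisfying Assumptions 2–3 with the following property. For every randomized $T$-round algorithm and every agent $i$, some problem satisfying Assumption 1, with initial gap at most $\Delta$ and $G^2=2L\Delta$, has
> $$\mathbb E\|\nabla f(\widehat x_i)\|^2\ge c\min\left\{L\Delta,\ \Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{L\Delta(B+1/\delta)}{\rho T}\right\}.$$

**Sample Complexity.** The two statistical terms in Theorem 1 contain no logarithm and do not depend on the network or compressor. The leading coefficient $(L\Delta\sigma)^{2/3}$ is at most DoCoM's coefficient $L\Delta+\sigma^2$. The initial gradients enter only through $\ell$.

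**Transient Time.** For fixed $L\Delta$ and $\sigma>0$, the first term dominates after
$$T_{\rm trans}=\widetilde{\mathcal O}\big(n^2(B+1/\delta)^3/\rho^3\big)$$
rounds. For $B=1$ this is $\widetilde{\mathcal O}(n^2\delta^{-3}\rho^{-3})$. DoCoM's bound is of order $n^3\delta^{-6}\rho^{-12}$ and requires a fixed graph.

## 4 Convergence Analysis

### 4.1 Averaging to Constant Accuracy

**Lemma 1.** We have $\delta/2\le\kappa\le2$. The decoded message for $z$ satisfies
$$\|m\|\le2,\qquad \mathbb Em=\kappa\operatorname{clip}_1(z),\qquad \mathbb E\|m\|^2\le2\kappa.$$

*Proof.* For a unit input, replacing an output of norm greater than $2$ by zero decreases the error. Hence $\mathbb E\|\widetilde{\mathcal Q}(\theta)-\theta\|^2\le1-\delta$. Expanding gives $\mathbb E\|\widetilde{\mathcal Q}(\theta)\|^2\le2\kappa-\delta$. Since $\|\widetilde{\mathcal Q}\|\le2$ and $\mathbf Ou$ is uniform on the sphere, all the inequalities follow.

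Condition on $u$. Replacing $\mathbf O$ by $\mathbf O(2uu^\top-\mathbf I)$ preserves its law and the vector $\mathbf Ou$. Thus $\mathbb E[m\mid u]$ is fixed by $2uu^\top-\mathbf I$, so it is parallel to $u$. Its inner product with $u$ is $\kappa$. Now average over $u$. ∎

We use the Bernstein form of Pinelis [1994, Theorem 3.4]. Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $v$. Then its final value $X$ satisfies
$$\mathbb P(\|X\|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big). \tag{4}$$

**Lemma 2.** $\mathsf{Coarse}_r$ always preserves the mean. Suppose $\max_i\|y_i\|\le r$. Conditionally on the earlier matrices and earlier algorithmic and sampling randomness, all outputs lie within $2\nu r$ of $\bar y$, except with probability at most $S/(2T^5)$.

*Proof.* Update (2) preserves the mean because the columns of $\mathbf W^t$ sum to one. Its result does not depend on the delays.

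*Dissipation.* Let $\mathbf V_s$ be the average of $\mathbf W^t$ over $\mathcal T_s$. Put
$$\mathbf A_s=(1-\gamma)\mathbf I+\gamma\mathbf V_s,\qquad \mathcal D_s(a)=a^\top(\mathbf I-\mathbf V_s)a.$$
A doubly stochastic matrix $\mathbf W$ has norm at most one. Therefore
$$\max\{\|(\mathbf I-\mathbf W)a\|^2,\ \|(\mathbf I-\mathbf W)^\top a\|^2\}\le2a^\top(\mathbf I-\mathbf W)a. \tag{5}$$
Since $\gamma\le1/2$, the matrix $\mathbf A_s$ is doubly stochastic. Expanding the square and using (5) gives
$$\max\{\|\mathbf A_sa\|^2,\ \|\mathbf A_s^\top a\|^2\}\le\|a\|^2-\gamma\mathcal D_s(a). \tag{6}$$

*Linearization.* For $t\in\mathcal T_s$, let $\omega_j^t=m_j^t-\kappa\operatorname{clip}_1(z_j^s)$. Stack the agents' vectors as rows, and define
$$\widetilde{\mathbf Z}^0=\mathbf Z^0,\qquad \widetilde{\mathbf Z}^{s+1}=\mathbf A_s\widetilde{\mathbf Z}^s+\alpha\sum_{t\in\mathcal T_s}(\mathbf W^t-\mathbf I)\boldsymbol\Omega^t.$$
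If all rows of all $\widetilde{\mathbf Z}^s$ lie in the unit ball, induction gives $\mathbf Z^s=\widetilde{\mathbf Z}^s$.

Let $\boldsymbol\Phi_{s,l}=\mathbf A_{s-1}\cdots\mathbf A_l$, with $\boldsymbol\Phi_{s,s}=\mathbf I$. Fix $i$ and $s$, and let $b_l$ be the transpose of row $i$ of $\boldsymbol\Phi_{s,l}$. Row $i$ of $\widetilde{\mathbf Z}^s-\boldsymbol\Phi_{s,0}\mathbf Z^0$ is
$$X_i^s=\alpha\sum_{l<s}\sum_{t\in\mathcal T_l}\sum_j\big[(\mathbf W^t-\mathbf I)^\top b_{l+1}\big]_j\,\omega_j^t.$$

*Noise.* Condition also on the entire network sequence, so that the coefficients are fixed. By independence and Lemma 1, the terms are martingale differences when ordered by $(t,j)$. Both $b_{l+1}$ and $(\mathbf W^t)^\top b_{l+1}$ are probability vectors, so each term has norm at most $4\alpha$.

Because $b_l=\mathbf A_l^\top b_{l+1}$, inequalities (5) and (6) bound the sum of conditional second moments by
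$$4\kappa\alpha^2B\sum_{l<s}\mathcal D_l(b_{l+1})\le4\alpha\sum_{l<s}\big(\|b_{l+1}\|^2-\|b_l\|^2\big)\le4\alpha.$$
This bound involves neither $\rho$ nor $s$. By (4),
$$\mathbb P(\|X_i^s\|\ge\nu/2)\le2e^{-\nu^2/(40\alpha)}\le2e^{-\lambda}.$$

*Mixing.* Remove the conditioning on future matrices. The columns of $\boldsymbol\Phi_{s,0}-\mathbf J$ are orthogonal to $\mathbf 1$ and are determined before $\mathcal T_s$. Thus (1) and (6) give
$$\mathbb E\|\boldsymbol\Phi_{S,0}-\mathbf J\|_F^2\le n(1-\gamma\rho)^S\le ne^{-\lambda}.$$
Since $\|\mathbf Z^0\|_F\le\sqrt n/2$, Markov's inequality shows that all rows of $(\boldsymbol\Phi_{S,0}-\mathbf J)\mathbf Z^0$ have norm at most $\nu/2$, except with probability $n^2\nu^{-2}e^{-\lambda}$.

The exceptional events have total probability at most $(2nS+n^2\nu^{-2})e^{-\lambda}\le S/(2T^5)$. Outside them, every row of $\widetilde{\mathbf Z}^s$ has norm at most $1/2+\nu/2\le1$. Hence $\mathbf Z^S=\widetilde{\mathbf Z}^S$ and $\|z_i^S-\bar z^0\|\le\nu$. Multiply by $2r$. ∎

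### 4.2 Averaging to High Accuracy

**Lemma 3.** For a universal $q$ and every $d$, a matrix satisfying (3) exists. For $h=8r/\sqrt d$ and $\|x\|\le2r$, it satisfies
$$\|x-h\mathbf U^\top\sin(\mathbf Ux/h)\|\le r/12. \tag{7}$$

*Proof.* For a standard Gaussian $m\times d$ matrix with $m\ge d$, each of the events
$$s_{\max}>\sqrt m+\sqrt d+t,\qquad s_{\min}<\sqrt m-\sqrt d-t$$
has probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].

Take a Gaussian $\mathbf G\in\mathbb R^{qd\times d}$ and $t=2\sqrt{d\ln(eq)}$. Apply the lower estimate to $\mathbf G$ and the upper estimate to its at most $(eq)^d$ submatrices of $d$ rows. The total failure probability is at most $((eq)^d+1)(eq)^{-2d}<1$. For a successful realization, $\mathbf U=\mathbf G(\mathbf G^\top\mathbf G)^{-1/2}$ has orthonormal columns and
$$\|\mathbf U_I\|\le\frac{2+2\sqrt{\ln(eq)}}{\sqrt q-1-2\sqrt{\ln(eq)}}.$$
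This is at most $1/64$ for a sufficiently large universal $q$.

For (7), use $|a-h\sin(a/h)|\le|a|\min\{2,a^2/(6h^2)\}$. The $d$ largest coordinates of $\mathbf Ux$ in magnitude have joint norm at most $\|x\|/64$. Every other coordinate satisfies $a^2\le4r^2/d=h^2/16$. Therefore
$$\|\mathbf Ux-h\sin(\mathbf Ux/h)\|\le\big(\tfrac2{64}+\tfrac1{96}\big)\|x\|\le r/12.$$
Multiply by $\mathbf U^\top$. ∎

Say that a call of $\mathsf{Coarse}$ *fails* if its inputs satisfy the norm bound in Lemma 2 but its outputs violate the conclusion.

**Lemma 4.** $\mathsf{Halve}_r$ always preserves the mean. If $\max_i\|y_i-\bar y\|\le r$ and none of its calls fails, then $\max_i\|y_i^+-\bar y\|\le r/2$.

*Proof.* Step 3 gives $\bar y^+=\bar p+(\bar y-\bar p)=\bar y$.

Each feature block has norm at most $h\sqrt d=8r$. So $(\widehat c_i,\widehat s_i)$ is within $16\nu r\sqrt{2q}\le r/12$ of the mean feature vector. With the exact mean features, step 2 would produce
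$$y_i+\frac1n\sum_jh\mathbf U^\top\sin\big(\mathbf U(y_j-y_i)/h\big),$$
which is within $r/12$ of $\bar y$ by (7). Step 2 is $1$-Lipschitz in $(\widehat c_i,\widehat s_i)$, by coordinatewise Cauchy–Schwarz. Hence $\|p_i-\bar y\|\le r/6$.

In particular $\|y_i-p_i\|\le2r$, so the last call has valid inputs. It follows that
$$\|y_i^+-\bar y\|\le\|p_i-\bar p\|+4\nu r\le r/3+4\nu r\le r/2.\qquad∎$$

### 4.3 Proof of Theorem 1

We have $H,\lambda=\mathcal O(\ell)$, $\kappa\ge\delta/2$ and $BS\le2\lambda/(\alpha\kappa\rho)$. Thus
$$\tau=\mathcal O\big(\ell^2(B+\ell/\delta)/\rho\big). \tag{8}$$
Smoothness gives $\|\nabla f(x^0)\|\le\Gamma$. If $K<2$, then $T<6\tau$, and this already proves the theorem. Assume $K\ge2$, so that $K\ge T/(6\tau)$ and $N\ge nT/6$.

**Step 1: accuracy of the averages.** Let $e_i^k=v_i^k-\nabla f_i(x_i^k)$. Then $e_i^{k+1}=(1-\beta)e_i^k+\varepsilon_i^k$. Here $\varepsilon_i^k$ is the batch average of $\beta$ times a centred stochastic gradient plus $1-\beta$ times a centred gradient difference. Given everything before the batch, the $\varepsilon_i^k$ are independent and centred, with second moments at most
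$$\frac2\tau\big(\beta^2\sigma^2+L^2\eta^2\|g_i^k\|^2\big). \tag{9}$$

Clipping ensures $L\eta\|g_i^k\|\le\Gamma/4$. Consequently, for $k<K$,
$$L\|x_i^k-x^0\|\le T\Gamma/4,\qquad \mathbb E\|e_i^k\|^2\le2T(\sigma^2+\Gamma^2).$$
These imply $n^{-1}\sum_i\mathbb E\|v_i^k\|^2\le10T^2(G^2+\sigma^2+\Gamma^2)$. By Markov's inequality and a union bound, some $\|v_i^k\|$ with $k<K$ exceeds $R$ with probability at most $1/(2T^4)$.

There are at most $T/S$ calls of $\mathsf{Coarse}$. By Lemma 2, some call fails with probability at most $1/(2T^4)$. Lemma 4 therefore shows that
$$\mathcal G=\{\|w_i^k-\bar v^k\|\le\Gamma/T^2\text{ for all }i\text{ and }k<K\}$$
has probability at least $1-T^{-4}$.

Define $u^k=\operatorname{clip}_{2\Gamma}(\bar v^k)$ and the auxiliary sequence $x^{k+1}=x^k-\eta u^k$. Clipping is nonexpansive, and $\|g_i^k-u^k\|\le4\Gamma$ always. Together with Minkowski's inequality, this gives
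$$\mathbb E\|g_i^k-u^k\|^2\le17\Gamma^2/T^4,\qquad L^2\,\mathbb E\|x_i^k-x^k\|^2\le\Gamma^2/T^2. \tag{10}$$

**Step 2: estimation error.** Put
$$\mathsf U=\frac1K\sum_{k<K}\mathbb E\|u^k\|^2,\qquad \mathsf E=\frac1K\sum_{k<K}\mathbb E\|\bar v^k-\nabla f(x^k)\|^2.$$
By conditional independence, (9) and (10),
$$\mathbb E\|\bar e^{k+1}\|^2\le(1-\beta)\mathbb E\|\bar e^k\|^2+\frac{2\beta^2\sigma^2}{n\tau}+\frac{2L^2\eta^2}{n\tau}\Big(2\mathbb E\|u^k\|^2+\frac{34\Gamma^2}{T^4}\Big).$$
Sum over $k$, using $\mathbb E\|\bar e^0\|^2\le\sigma^2/N$, $\beta K=M\ge1$ and $L^2\eta^2\le\beta n\tau/64$:
$$\frac1K\sum_{k<K}\mathbb E\|\bar e^k\|^2\le\frac{3M\sigma^2}N+\frac{\mathsf U}{16}+\frac{17\Gamma^2}{16T^4}.$$
Since $\|\bar v^k-\nabla f(x^k)\|\le\|\bar e^k\|+\frac Ln\sum_i\|x_i^k-x^k\|$, we obtain
$$\mathsf E\le\frac{6M\sigma^2}N+\frac{\mathsf U}8+\frac{5\Gamma^2}{T^2}. \tag{11}$$

**Step 3: descent.** We have $\langle\bar v^k,u^k\rangle\ge\|u^k\|^2$ and $L\eta\le1/8$. Smoothness and Young's inequality yield
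$$f(x^{k+1})\le f(x^k)-\frac{7\eta}{16}\|u^k\|^2+\frac\eta2\|\bar v^k-\nabla f(x^k)\|^2.$$
Thus $\frac7{16}\mathsf U\le\frac{\Delta}{\eta K}+\frac12\mathsf E$. Combining this with (11) and $K\sqrt{\beta n\tau}=\sqrt{MN}$ gives
$$\mathsf U+\mathsf E\le C\Big(\frac{L\Delta}K+\frac{L\Delta}{\sqrt{MN}}+\frac{M\sigma^2}N\Big).$$
Now $M\le1+M_*$, $M^{-1/2}\le M_*^{-1/2}+K^{-1/2}$ and $N\ge K$. Hence
$$\mathsf U+\mathsf E\le C\Big(\frac{L\Delta}K+\Big(\frac{L\Delta\sigma}N\Big)^{2/3}+\frac{\sigma^2}N\Big). \tag{12}$$
For $\sigma=0$, this follows directly from $M=K$.

**Step 4: the output.** Suppose $\mathcal G$ holds and $\mathsf k=k$.

- If $\|g_i^k\|>\Gamma$, then $\|\nabla f(\widehat x_i)\|\le\Gamma\le\|u^k\|+\Gamma/T^2$.
- Otherwise $\|u^k\|<2\Gamma$, so $u^k=\bar v^k$. Then
$$\|\nabla f(\widehat x_i)\|\le\|u^k\|+\|\bar v^k-\nabla f(x^k)\|+L\|x_i^k-x^k\|.$$

Outside $\mathcal G$, we still have $\|\nabla f(\widehat x_i)\|\le2T\Gamma$. By (10),
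$$\mathbb E\|\nabla f(\widehat x_i)\|^2\le C(\mathsf U+\mathsf E+\Gamma^2/T^2).$$
Substituting (12), (8) and the bounds on $K$ and $N$ completes the proof. ∎

## 5 Proof of the Lower Bound

Take $x^0=0$. It suffices to prove the statistical and communication parts of Theorem 2 separately, each capped at $L\Delta$, and to use the harder instance.

**Statistical terms.** Arjevani et al. [2023, Theorem 3] prove the following for $\epsilon\le c\sqrt{L\Delta}$ and sufficiently large dimension. Under Assumption 1, every randomized single-machine algorithm needs at least $c(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ two-point oracle calls, in the worst case, to ensure $\mathbb E\|\nabla f\|\le\epsilon$.

Give every agent the same function and oracle. One machine can simulate $T$ rounds with $nT$ calls, and $\|\nabla f_i(0)\|^2\le2L\Delta$. Solving for $\epsilon$ and applying Jensen's inequality gives the statistical terms.

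For the communication term we use exact gradients. We hide a chain along random directions, as in Carmon et al. [2020], and divide its links between distant agents, as in Scaman et al. [2017].

**Network and compressor.** Let $D=n/3$. Divide the agents into sets $V_1,V_2$ of size $D$ and relays $p_1,\dots,p_D$. Assign a directed cycle to each agent $j$:

- for $j\in V_1$, the cycle $p_1\to j\to p_1$;
- for $j=p_l$, the cycle $p_1\to\dots\to p_l\to p_1$;
- for $j\in V_2$, the cycle $p_1\to\dots\to p_D\to j\to p_1$.

Let $\mathbf P_j$ be the permutation matrix of this cycle, fixing all other agents. Use the doubly stochastic matrix $\mathbf W=n^{-1}\sum_j\mathbf P_j$ in every round. For $z\perp\mathbf 1$,
$$z^\top(\mathbf I-\mathbf W)z=\frac1{2n}\sum_j\|z-\mathbf P_jz\|^2\ge\frac1{2n}\sum_j(z_j-z_{p_1})^2\ge\frac{\|z\|^2}{2n}.$$
Thus Assumption 3 holds. Give every message between distinct agents the maximum delay. Let $\mathcal Q(x)=x$ with probability $\delta$, and $\mathcal Q(x)=0$ otherwise.

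**Functions.** Set
$$m=\Big\lfloor\frac{10T}{D(B+1/\delta)}\Big\rfloor+1,\qquad d_0=16m(2nT+1).$$
Draw independent uniform unit vectors $\theta_1,\dots,\theta_{2m}\in\mathbb R^{d_0}$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth $\psi\ge0$ whose derivative is compactly supported, lies in $[0,1]$, and equals $1$ on $[-2,2]$.

For $z=(z_1,\dots,z_{2m})\in(\mathbb R^{d_0})^{2m}$, define
$$\phi_0=1,\qquad \phi_k=\chi(\|z_k-\theta_k\|),\qquad h_k=\phi_{k-1}\,\psi(\langle\theta_k,z_k\rangle).$$
The local function $F_i$ is $\frac12\|z\|^2-3\sum_{k\text{ odd}}h_k$ on $V_1$, is $\frac12\|z\|^2-3\sum_{k\text{ even}}h_k$ on $V_2$, and is $\frac12\|z\|^2$ on the relays. Their average is $F=\frac12\|z\|^2-\sum_kh_k$.

Each $h_k$ has bounded value and Hessian, and links of equal parity involve disjoint blocks. So, for a universal $C_0\ge3$, every $F_i$ is $C_0$-smooth and $F(0)-\inf F\le C_0m$. Also $\|\nabla F_i(0)\|\le3$. We claim that
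$$\|z_{2m}-\theta_{2m}\|>1/4\quad\Longrightarrow\quad\|\nabla F(z)\|\ge1/4. \tag{13}$$
Take the first $k$ with $\|z_k-\theta_k\|>1/4$. Then $\phi_{k-1}=1$, and
$$\nabla_{z_k}F=z_k-\psi'(\langle\theta_k,z_k\rangle)\theta_k+a(z_k-\theta_k),$$
where $a\ge0$ because $\chi'\le0\le\psi$. If $\|z_k\|\le2$, this equals $(1+a)(z_k-\theta_k)$. If $\|z_k\|>2$, then $a=0$ and its norm exceeds $1$. This proves (13).

**Speed of information.** Give each agent a level, initially zero. At the start of each round, agents in $V_1$ raise an even level by one, and agents in $V_2$ raise an odd level by one. A message that is not erased carries its sender's level. Its receiver takes the maximum of that level and its own. Levels depend only on the compressor's coins.

Apart from itself, $p_{l+1}$ hears only $p_l$, and an agent in $V_2$ hears only $p_D$. So every new odd level must make $D$ successive hops before the next even level appears. Reaching level $2m$ requires $mD$ successive hops.

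Each hop takes $B-1+Y$ rounds, where $Y\ge1$ is geometric with parameter $\delta$. Since $\mathbb P(Y<1/(4\delta))\le1/4$, Markov's inequality shows that, with probability at least $1/2$, at least half the hops have $Y\ge1/(4\delta)$. Their total duration is then at least
$$\frac{mD}2\max\Big\{B,\frac1{4\delta}\Big\}\ge\frac{mD(B+1/\delta)}{10}>T.$$
Thus all levels stay below $2m$ with probability at least $1/2$.

**Arbitrary algorithms.** Condition on the coins and on the algorithm's randomness. Consider a modified run in which an agent at level $l$ receives answers with all links $h_k$, $k>l$, deleted. By induction, its state depends only on $\theta_1,\dots,\theta_l$.

For any of its query or output points $z$ and any $k>l$, the vector $\theta_k$ is therefore independent of $z$. The event $\|z_k-\theta_k\|\le1/2$ requires $\langle\theta_k,z_k/\|z_k\|\rangle^2\ge3/4$, so it has probability at most $2/d_0$. Take a union bound over $k$, the $2nT$ queries and agent $i$'s output. With probability at least $3/4$, none of these events occurs.

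When an agent at level $l$ makes a query, its first deleted link has index at least $l+2$. If none of the events occurs, every deleted link therefore vanishes near the query point. The modified and true runs then coincide.

With probability at least $1/4$, this happens and all levels stay below $2m$. In that case (13) applies to the output. Hence some fixed choice of the $\theta_k$ gives $\mathbb E\|\nabla F(\widehat z_i)\|^2\ge1/64$.

Finally, put $s^2=\Delta/(Lm)$ and $f_i(x)=Ls^2F_i(x/s)/C_0$. These functions satisfy the required smoothness, gap and initial gradient bounds. Since $D=1/(6\rho)$,
$$\mathbb E\|\nabla f(\widehat x_i)\|^2\ge\frac{L\Delta}{64C_0^2m}\ge cL\Delta\min\Big\{1,\frac{B+1/\delta}{\rho T}\Big\}.\qquad∎$$

## 6 Conclusion

Under Assumptions 1–3, changing directed links, bounded delays and contractive compression affect only the transient term of variance-reduced optimization. Their worst-case cost is $(B+1/\delta)/\rho$, up to a factor $\ell^3$.

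The result concerns round and sample complexity. The universal constants are large, and dense rotations add local computation. The asynchrony covered consists of intermittent links and bounded delays under a common clock. The proof does not cover unsynchronized clocks, weights that are not doubly stochastic, or networks that react to the agents' messages.
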